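# A short proof of dimension gaps for a family of positive gradient-descent schedules

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bell showed that each horizon $M\ge 3$ has a cube of positive step schedules on which the worst terminal objective gap of gradient descent, over convex 1-smooth functions, is larger in the plane than on the line. We prove this by hand, for the same cubes and with a larger margin. Suppose that the first three steps are within $10^{-3}$ of $(1.8,\,2.49,\,1.23)$ and that the remaining steps are nonnegative with sum at most $1/10$. From initial distance at most one, every scalar instance then ends below $1/24$, while one fixed planar instance ends above $1/15$. This also covers every prefix, of length at least three, of Bell's infinite schedule. The gradient of our planar function is the projection onto a right triangle, and the scalar bound is a check of five sign cases.

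## 1 Schedules and worst-case values

Write $\mathcal F_d$ for the set of convex functions on $\mathbf R^d$ that have a 1-Lipschitz gradient and attain their minimum. A schedule $h\in\mathbf R^M$ and a starting point $x_0$ determine the iterates

$$x_k=x_{k-1}-h_k\nabla f(x_{k-1}),\qquad 1\le k\le M. \tag{1}$$

The worst-case value of the schedule in dimension $d$ is

$$W_d^{(M)}(h)=\sup\bigl\{f(x_M)-f(x_\star):\ f\in\mathcal F_d,\ x_\star\in\operatorname{argmin}f,\ \|x_0-x_\star\|\le 1\bigr\}. \tag{2}$$

Let $a=(1.8,\,2.49,\,1.23)$. For $M\ge3$, let $\mathcal H_M$ consist of the schedules with

$$|h_k-a_k|\le\frac1{1000}\quad(k\le3),\qquad h_k\ge0\quad(k\ge4),\qquad \sum_{k=4}^M h_k\le\frac1{10}. \tag{3}$$

We show that $W_1^{(M)}<1/24$ and $W_2^{(M)}>1/15$ throughout $\mathcal H_M$, with one planar instance serving for all $M$ and $h$.

The center $a$ and the existence of a gap near it are due to Bell [1, Theorems 4 and 6]. As described in [1], his proof takes two inputs from the companion paper [2]: an exact enumeration of scalar stationary points, and a planar function $f^\circ$ built by smooth-convex interpolation [3] as the conjugate of a maximum of five quadratics. Trajectory stability estimates then carry the gap to nearby and longer schedules. We replace the enumeration by sign cases and $f^\circ$ by an elementary function $F$. Both arguments work directly on $\mathcal H_M$, so no stability estimate is needed. We obtain every assertion of Bell's two theorems with $F$ as the fixed planar witness. We neither use nor assert anything about $f^\circ$ itself.

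Our tools have precedents. Functions whose gradient is the projection onto a polytope are the hard instances in the lower bound of Ma and Chen [4]. Liu [5] proves a dimension gap for the gradient norm at an extrapolated output of constant-step gradient descent. He uses projection onto a polygon in the plane, and on the line he bounds overshoots by monotonicity, as we do in Case 3 below. Luner and Grimmer [6] had observed a dimension effect for extrapolation numerically, and Zhao [7] proves one for a single inexact step. The scalar extremal example is the Huber function of Drori and Teboulle [8]. As in [1], we handle the short steps after the third on the line by noting that they cannot increase the objective.

## 2 The planar construction

Let $K\subset\mathbf R^2$ be the right triangle with vertices

$$u=\tfrac17(2,4),\qquad v=\tfrac17(-4,0),\qquad w=\tfrac17(2,0),$$

let $\Pi$ be the Euclidean projection onto $K$, and define

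$$F(x)=\max_{y\in K}\Bigl(\langle y,x\rangle-\tfrac12\|y\|^2\Bigr). \tag{4}$$

This is a maximum of affine functions, so it is convex. Completing the square shows that the maximizer is $\Pi(x)$, which is therefore a subgradient at $x$. Since $\Pi$ is 1-Lipschitz,

$$0\le F(x')-F(x)-\langle\Pi(x),x'-x\rangle\le\langle\Pi(x')-\Pi(x),x'-x\rangle\le\|x'-x\|^2 .$$

Hence $\nabla F=\Pi$. Since $0\in K$, we have $F\ge0=F(0)$, and so $F\in\mathcal F_2$.

Let $z_0,\dots,z_M$ be the iterates (1) for $F$ from $z_0=(0,1)$, and put $J_M(h)=F(z_M)-F(0)$. Because $\|z_0\|=1$, we have $J_M(h)\le W_2^{(M)}(h)$.

**Proposition 1 (The planar value).** *For $M\ge3$ and $h\in\mathcal H_M$,*

$$J_M(h)=\frac{4\bigl(h_1(h_2-1)-h_3-\dots-h_M\bigr)-2}{49}>\frac1{15}. \tag{5}$$

*Proof.* We need two facts about $\Pi$. First, $\Pi(z_0)=u$, because $z_0-u=\frac17(-2,3)$ has inner product $0$ with $v-u$ and $-12/49$ with $w-u$. Second,

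$$\Pi(\xi,\eta)=\bigl(\min\{\xi,\tfrac27\},\,0\bigr)\qquad\text{if }\xi\ge-\tfrac47\text{ and }\eta\le0. \tag{6}$$

Indeed, the right-hand side lies in $K$, and it is the nearest point of the quadrant $(-\infty,\frac27]\times[0,\infty)$, which contains $K$.

The first step gives $z_1=(-\frac27h_1,\eta)$ with $\eta=1-\frac47h_1$. As $7/4\le h_1\le2$, formula (6) applies and gives $\nabla F(z_1)=(-\frac27h_1,0)$. Thus $z_2=(\frac27p_2,\eta)$, where

$$p_k=h_1(h_2-1)-\sum_{j=3}^k h_j\ \ge\ 1.799\cdot1.489-1.231-0.1\ >\ \frac43\qquad(2\le k\le M).$$

Since $p_k>1$, induction with (6) gives $z_k=(\frac27p_k,\eta)$ and $\nabla F(z_k)=w$ for $2\le k\le M$. Therefore

$$F(z_M)=\langle w,z_M\rangle-\tfrac12\|w\|^2=\frac{4p_M-2}{49}>\frac{10}{147}>\frac1{15}.\qquad\square$$

## 3 The scalar bound

Fix $f\in\mathcal F_1$ and a starting point allowed in (2). After translating, reflecting and subtracting a constant, we may assume $x_\star=0$, $f(0)=0$ and $0\le x_0\le1$. By convexity and 1-smoothness,

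$$f'(x)\quad\text{and}\quad x-f'(x)\quad\text{are nondecreasing.} \tag{7}$$

Both vanish at the origin, so $f'(x)$ lies between $0$ and $x$. Put $r_k=|x_k|$ and $g_k=|f'(x_k)|$, so that $g_k\le r_k$.

**Lemma 2 (Terminal estimate).** *If $s\ge0$ and $r_3+sg_3\le R$, then $f(x_3)\le R^2/(2+4s)$.*

*Proof.* At the point between $0$ and $x_3$ at distance $t$ from the origin, $|f'|\le\min\{t,g_3\}$. Integrating over $0\le t\le r_3$ gives

$$f(x_3)\le r_3g_3-\tfrac12g_3^2\le Rg_3-\bigl(s+\tfrac12\bigr)g_3^2\le\frac{R^2}{2+4s}.\qquad\square$$

**Proposition 3 (The scalar worst case).** *For $M\ge3$ and $h\in\mathcal H_M$,*

$$W_1^{(M)}(h)\le\frac1{2+4(h_1+h_2+h_3)}<\frac1{24}. \tag{8}$$

*Proof.* By (3), the denominator in (8) lies in $[24.068,\,24.092]$. So the middle term is less than $1/24$ and greater than $0.0415$.

For $k\ge4$ we have $0\le h_k\le1$, so $x_k$ lies between $0$ and $x_{k-1}$. Hence $f(x_M)\le f(x_3)$, and it suffices to bound $f(x_3)$. We may assume that $x_0,\dots,x_3$ are nonzero, since otherwise $x_3=0$.

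Let $1\le k\le3$, so that $h_k>1$. If $x_{k-1}$ and $x_k$ have opposite signs, then

$$r_k=h_kg_{k-1}-r_{k-1}\le(h_k-1)g_{k-1}\le(h_k-1)r_{k-1}. \tag{9}$$

If they have the same sign, then $r_k=r_{k-1}-h_kg_{k-1}$, and $g_k\le g_{k-1}$ by (7). Consequently, if $x_j,\dots,x_k$ all have the same sign, then

$$r_k+(h_{j+1}+\dots+h_k)\,g_k\le r_j. \tag{10}$$

We now distinguish the signs of $(x_1,x_2,x_3)$, recalling that $x_0>0$.

*Case 1: $(+,+,+)$.* By (10), Lemma 2 applies with $R=1$ and $s=h_1+h_2+h_3$. This gives the bound in (8). In each remaining case we show that $f(x_3)<0.0415$.

*Case 2: $(-,-,-)$.* By (9), $r_1\le h_1-1<0.81$. Also $h_2+h_3>3.7$, so (10) and Lemma 2 give $f(x_3)\le0.81^2/16.8<0.04$.

*Case 3: $(+,-,-)$.* By (10), $(1+h_1)g_1\le r_1+h_1g_1\le1$. Then (9) gives

$$r_2\le\frac{h_2-1}{1+h_1}\le\frac{1.491}{2.799}<0.533. \tag{11}$$

Since $h_3\ge1.229$, (10) and Lemma 2 give $f(x_3)\le0.533^2/6.916<0.0415$.

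*Case 4: $(-,+,+)$.* We have $(h_1-1)(h_2-1)<1.2$ and $h_1(h_2-1)>2.6$. Two applications of (9) give

$$r_2\le(h_2-1)r_1\le1.2\,g_0. \tag{12}$$

The third step does not cross the origin, so $1.2\,g_2\le h_3g_2<r_2$. Hence $g_2<g_0$. Both $x_0$ and $x_2$ are positive, so monotonicity of $f'$ forces $x_2<x_0$. Monotonicity of $x-f'(x)$ then gives

$$r_3\le r_2-g_2\le r_0-g_0.$$

By the equality in (9),

$$r_1=(h_1-1)r_0-h_1(r_0-g_0)\le(h_1-1)-h_1r_3 .$$

Combining this with (10) and (12), we get

$$r_3+1.2\,g_3\le r_2\le(h_2-1)r_1\le1.2-2.6\,r_3 .$$

Thus $r_3+\frac13g_3\le\frac13$, and Lemma 2 gives $f(x_3)\le1/30$.

*Case 5: $x_2$ and $x_3$ have opposite signs.* If $x_1$ and $x_2$ have the same sign, then $r_2\le r_1\le1$. Otherwise (11) or (12) holds, since neither used the sign of $x_3$. In every event $r_2\le1.2$, so (9) gives $r_3\le0.231\cdot1.2<0.28$. Lemma 2 with $s=0$ gives $f(x_3)\le0.28^2/2<0.04$.

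These cases cover all eight sign patterns. $\square$

For $M=3$ the first inequality in (8) is an equality. Put $\sigma=h_1+h_2+h_3$ and $\gamma=1/(1+2\sigma)$, and take the Huber function whose derivative is $x$ clipped to $[-\gamma,\gamma]$. From $x_0=1$ it reaches $x_3=(1+\sigma)\gamma$, where its value is $\gamma/2$. In particular, we recover the identity $W_1^{(3)}(a)=25/602$ of [2].

## 4 Cubes of positive schedules

The constants of [1] are

$$U=\frac{25}{602},\qquad L=\frac{828889}{12500000},\qquad G=L-U,\qquad \rho_M=\frac{G}{20M}.$$

Here $0.0415<U<0.0416$ and $0.0663<L<0.0664$, so

$$0.024<G<\frac1{40},\qquad \frac1{24}<U+\frac G8<L-\frac G8<L<\frac1{15}. \tag{13}$$

Bell's cube is centered at $c^{(M)}=(a_1,a_2,a_3,\rho_M/2,\dots,\rho_M/2)\in\mathbf R^M$.

**Theorem 4 (Gaps on positive cubes).** *Let $M\ge3$. Every $h\in\mathcal H_M$ satisfies*

$$W_1^{(M)}(h)<\frac1{24}<\frac1{15}<J_M(h)\le W_2^{(M)}(h). \tag{14}$$

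*The closed cube $\|h-c^{(M)}\|_\infty\le\rho_M/4$ is contained in $\mathcal H_M$, and all its schedules are strictly positive. On this cube, and hence on its nonempty interior,*

$$W_1^{(M)}(h)<U+\frac G8<L-\frac G8<J_M(h)\le W_2^{(M)}(h), \tag{15}$$

*and $W_2^{(M)}(h)-W_1^{(M)}(h)>1/40>G$.*

*Proof.* Propositions 1 and 3 give (14). By (13), $M\rho_M<1/800$. On the cube, the first three steps are within $\rho_M/4<1/1000$ of those of $a$, and so are positive. The later steps lie in $[\rho_M/4,\,3\rho_M/4]$, so they are positive and their sum is less than $1/800$. Thus (3) holds. The remaining assertions follow from (13), (14) and $1/15-1/24=1/40$. $\square$

## 5 Infinite positive schedules

The infinite schedule of [1] begins with $a$ and continues with $h_{3+n}=S_0/2^n$ for $n\ge1$, where $S_0=G/(4\cdot1.49^2)$. Its tail has sum $S_0<1/10$, so it is covered by the next theorem.

**Theorem 5 (Gaps along an infinite schedule).** *Let $(h_k)_{k\ge1}$ be a positive sequence with $(h_1,h_2,h_3)=a$ and $\sum_{k\ge4}h_k\le1/10$. For every $M\ge3$, the prefix $h_{1:M}$ satisfies*

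$$W_1^{(M)}(h_{1:M})\le U<L-\frac G4<\frac1{15}<J_M(h_{1:M})\le W_2^{(M)}(h_{1:M}),$$

*with the same function $F$ and starting point $z_0$ for all $M$. The difference $W_2^{(M)}-W_1^{(M)}$ exceeds $1/40>G$ at each of these prefixes.*

*Proof.* Each prefix lies in $\mathcal H_M$. Since $a_1+a_2+a_3=5.52$, the bound (8) equals $1/24.08=U$. The other inequalities follow from (13) and (14). $\square$

**Arithmetic verification.** All decimals above are exact, and no step relies on a computer. The closest comparisons in Sections 2 and 3 are settled by the following products:

- $1.799\cdot1.489=2.678711$;
- $0.801\cdot1.491=1.194291<1.2$;
- $2.799\cdot0.533=1.491867>1.491$;
- $0.533^2=0.284089<0.287014=0.0415\cdot6.916$;
- $0.0415\cdot24.092=0.999818<1$.

## References

[1] L. Bell, *Dimension gaps for positive gradient-descent schedules from horizon three onward*, September 2026.

[2] L. Bell, *Three-step dimension gaps for gradient descent*, companion paper to [1] (2026). Cited as described in [1].

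[3] A. B. Taylor, J. M. Hendrickx, and F. Glineur, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Mathematical Programming 161 (2017), 307–345.

[4] J. Ma and Y. Chen, *A lower bound for stepsize-based acceleration of gradient descent*, arXiv:2608.10418 (2026).

[5] K. Liu, *Terminal and periodic extrapolation in gradient descent*, arXiv:2612.21818 (2026).

[6] A. Luner and B. Grimmer, *On averaging and extrapolation for gradient descent*, Mathematics of Operations Research, 2025. doi:10.1287/moor.2024.0449.

[7] J. Zhao, *A two-dimensional extremizer for relatively inexact gradient descent*, arXiv:2610.00156 (2026).

[8] Y. Drori and M. Teboulle, *Performance of first-order methods for smooth convex minimization: a novel approach*, Mathematical Programming 145 (2014), 451–482.
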